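\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tb}{\tilde b_\omega}
\DeclareMathOperator{\re}{Re}

\title{When Does High Gain Work in Inertial Navigation\\ with Partial Position Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the high-gain navigation observer of Berkane, Tayebi and de Marco. It fuses a biased gyro, an accelerometer and a magnetometer with a position output $y=C_p(t)p$, and it was claimed to be semi-globally exponentially stable for every bounded, persistently exciting $C_p$. We ask what its gain $\gamma$ achieves when such a matrix, assumed piecewise smooth, loses rank. We show that the translational Riccati observer is governed by an effective bandwidth $\beta(\gamma)$, the sixth root of the bottom of the spectrum of $-d^6/dt^6+\gamma^6C_p^\top C_p$. With white-jerk Riccati weights, its unforced error decays at every rate below $(2-\sqrt3)\beta(\gamma)$, and this constant is optimal. The nonlinear observer is semi-globally exponentially stable at high gain whenever $\beta(\gamma)\to\infty$. For periodic $C_p$ and constant scalar weights, it has this property for all magnetic fields and admissible motions if and only if $C_p$ has rank three on a dense set of times. The original claim is therefore false in general. In particular, with constant scalar weights and any non-vertical magnetic field, slowly circling a single bearing sensor makes the observer unstable for all sufficiently large gains, although the measurements determine the state.
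\end{abstract}

\section{Introduction}
\subsection{Motivation}
An accelerometer provides an attitude reference only if the specific force is known in the inertial frame. Several navigation observers reconstruct this vector from position measurements and pass it to the complementary filter of \citet{Mahony2008}. The two estimators then form a feedback loop, which is stabilized by making the translational one fast. Position information, however, is often partial. One camera, for example, gives no instantaneous range, and the missing coordinate is recovered only as the line of sight turns.

The observer of \citet{BTM} combines these two ideas. It uses a high gain $\gamma$, and it asks only that the position output matrix be persistently exciting (PE). The first feature needs information on the time scale $1/\gamma$, while the second supplies it on a fixed time scale. This raises the question treated here: how fast does the translational observer actually become as $\gamma$ grows, and for which sensors is that enough to stabilize the loop?

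\subsection{Prior Works}
The interconnected structure appears, with full position measurements, in \citep{Grip2013}. The time-scaled Riccati gain comes from work on pseudo-ranges \citep{Johansen2015,Johansen2017}. Theorem~1 of \citet{BTM}, which we cite in its arXiv version, asserts semi-global exponential stability under PE alone. Its proof takes the bounds on the Riccati solution to be independent of $\gamma$. The later design in \citep{BT2021} assumes a constant output matrix of rank three. Other architectures avoid high gain; see \citep{vanGoor2023} for unbiased sensors with full position, and \citep{Benahmed2024} for a linear time-varying formulation.

For fixed gains, Riccati observers are stable under uniform observability \citep{Hamel2017,Bishop2017}, for which exact tests are available \citep{Berkane2026}. These works bound the convergence rate in terms of a Gramian on a fixed window. High-gain theory for time-varying systems instead imposes, as a sufficient condition, a Gramian bound on windows of length $1/\gamma$ \citep{Besancon2007}. Two known phenomena suggest that something is lost between these hypotheses. A time-invariant filter with fewer outputs than independent disturbances cannot be made arbitrarily accurate \citep{Kwakernaak1972}, and PE can limit the rate attainable with constant feedback gains \citep{Chitour2010}. We are not aware of an earlier determination of the high-gain behaviour of the Riccati observer under rank loss, or of its effect on the nonlinear loop.

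Our decay estimates use the exponential weights of \citet{Combes1973} and \citet{Agmon1982}; see \citep{Davey2022} for second-order systems with matrix potentials. The polynomial inequality behind our optimal constant is a form of the one used by \citet{Pichorides1972} for the conjugate function.

\subsection{Contributions and Paper Organization}
We associate with $C_p$ and $\gamma$ an effective bandwidth $\beta(\gamma)$, and we prove the following for bounded, piecewise $C^3$, PE output matrices.
\begin{enumerate}
\item[1)] The Riccati solution has upper and lower bounds of the same order in $\beta(\gamma)$, with constants that do not depend on the excitation (Theorem~\ref{thm:linear}). The uniform bound used in \citep{BTM} fails as soon as a smooth $C_p$ loses rank at one positive time.
\item[2)] With white-jerk weights, the translational decay rate is at least $(2-\sqrt3)\beta(\gamma)$, and the constant cannot be improved (Theorem~\ref{thm:sharp}).
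\item[3)] If $\beta(\gamma)\to\infty$, the unmodified nonlinear observer is semi-globally exponentially stable at high gain (Theorem~\ref{thm:stable}). This covers rank-losing sensors that the earlier proof does not reach.
\item[4)] For periodic $C_p$ and a class of constant weights that includes the scalar ones, this stability holds for all fields and admissible motions exactly when $C_p$ has full rank on a dense set (Theorem~\ref{thm:iff}). For the same weights, a slow level turn around one camera is unstable at all large gains (Theorem~\ref{thm:circle}).
\end{enumerate}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} recalls the observer. Section~\ref{sec:main} states the results and applies them to position, range and bearing sensors. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $e_1,e_2,e_3$ is the standard basis of $\R^3$. We write $[a]_\times b=a\times b$, $\Pi(u)=I_3-uu^\top$, $\sigma_{\min}(M)=\min_{\|z\|=1}\|Mz\|$ and $\mathbf{sat}_c(z)=\min(1,c/\|z\|)z$. Vectors in $\R^9$ and $9\times9$ matrices are split into blocks of size three, indexed by subscripts. We set
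\[
\Delta_s:=\mathrm{blockdiag}(s^2I_3,sI_3,I_3).
\]
The norms of $L^2(J)$ and $L^2(\R)$ are $\|\cdot\|_J$ and $\|\cdot\|_2$, and $\langle f\rangle$ is the mean of a periodic function. A \emph{test function} is an element of $H^3(\R;\R^3)$ with compact support in $[0,\infty)$. On an interval $J$ of length $h$, the following standard inequalities hold with an absolute constant:
\begin{align}
\|\phi^{(k)}\|_J&\le c\big(s^{-k}\|\phi\|_J+s^{3-k}\|\dddot\phi\|_J\big), &&0\le k\le3,\quad 0<s\le h,\label{I1}\\
\|\phi\|_J&\le c\big(\|\phi\|_{J'}+h^3\|\dddot\phi\|_J\big), &&J'\subset J\text{ an interval},\ |J'|\ge h/4,\label{I2}\\
\sup_J\|\phi\|^2&\le c\big(h^{-1}\|\phi\|_J^2+h\|\dot\phi\|_J^2\big).\label{I3}
\end{align}
We also use two classical facts on periodic systems.
\begin{itemize}
\item[(F1)] A periodic filtering Riccati equation whose data are controllable and observable has a positive definite periodic solution, which attracts every positive definite solution \citep{Bittanti1991}.
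\item[(F2)] Let the periodic system $\dot z=A_0(t)z$ have a Floquet exponent with positive real part. Suppose that, for each $\epsilon>0$, one has $\|f(t,z)\|\le\epsilon\|z\|$ for all large $t$ and small $z$. Then the zero solution of $\dot z=A_0(t)z+f(t,z)$ is unstable \citep[Chapter~13, after a Floquet change of variables]{Coddington1955}.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
The position, velocity and attitude of the vehicle obey
\[
\dot p=v,\qquad \dot v=ge_3+a_I,\qquad \dot R=R[\omega]_\times,\qquad R\in\mathbb{SO}(3).
\]
The measurements are $\omega^y=\omega+b_\omega$, $a_B=R^\top a_I$, $m_B=R^\top m_I$ and $y=C_p(t)p$. The bias $b_\omega$ is constant and unknown, and the field $m_I$ is constant and known. Let $x=(p,v,a_I)\in\R^9$ and
\[
A=\begin{bmatrix}0&I_3&0\\0&0&I_3\\0&0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\I_3\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\0\\I_3\end{bmatrix},\quad
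C=\begin{bmatrix}C_p&0&0\end{bmatrix}.
\]
The observer of \citet{BTM} is
\begin{equation}\label{observer}
\begin{aligned}
\hat x&=\hat z+B_2\hat Ra_B,\qquad
\dot{\hat z}=A\hat x+B_1ge_3+K(y-C\hat x)-k_1B_2\hat R[\sigma]_\times a_B,\\
\dot{\hat R}&=\hat R[\omega^y-\hat b_\omega+k_1\sigma]_\times,\qquad
\dot{\hat b}_\omega=\mathbf P(\hat b_\omega,-k_2\sigma),\\
\sigma&=\rho_1\,m_B\times\hat R^\top m_I+\rho_2\,a_B\times\hat R^\top\mathbf{sat}_{\hat c_2}(B_2^\top\hat x).
\end{aligned}
\end{equation}
Here $K=L_\gamma PC^\top Q$, with $L_\gamma=\mathrm{blockdiag}(\gamma I_3,\gamma^2I_3,\gamma^3I_3)$, $\gamma\ge1$, and
\begin{equation}\label{CDRE}
\gamma^{-1}\dot P=AP+PA^\top-PC^\top QCP+V,\qquad P(0)>0.
\end{equation}
The map $\mathbf P$ is the usual locally Lipschitz parameter projection. It keeps $\hat b_\omega$ in the ball of radius $c_5+\epsilon_b$, where $\hat b_\omega(0)$ is always taken, and $\mathbf P(\hat b_\omega,z)=z$ when $\|\hat b_\omega\|<c_5$. For $\|b_\omega\|\le c_5$ it satisfies
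\begin{equation}\label{proj}
(\hat b_\omega-b_\omega)^\top\mathbf P(\hat b_\omega,z)\le(\hat b_\omega-b_\omega)^\top z,\qquad \|\mathbf P(\hat b_\omega,z)\|\le\|z\|.
\end{equation}
The positive parameters $k_2,\rho_1,\rho_2,c_5,\epsilon_b$, the level $\hat c_2>g$ and the matrix $P(0)$ are arbitrary but fixed. The gains to be tuned are $k_1$ and $\gamma$. The next three assumptions are in force throughout.

\begin{assumption}[Admissible field and motion]\label{as:motion}
The signal $a_I$ is $C^1$, $\omega$ is continuous, $\|b_\omega\|\le c_5$, and for all $t\ge0$
\[
\|m_I\times a_I\|\ge c_0>0,\qquad \|a_I\|\le c_2<\hat c_2,\qquad \|\dot a_I\|\le c_3,\qquad \|\omega\|\le c_4 .
\]
\end{assumption}

\begin{assumption}[Sensors]\label{as:pe}
The matrix $C_p$ is $C^3$ outside a locally finite set of times, $\|C_p\|\le c_p$, and there are $\delta,\mu>0$ with $\delta^{-1}\int_t^{t+\delta}C_p^\top C_p\ge\mu I_3$ for all $t\ge0$.
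\end{assumption}

\begin{assumption}[Weights]\label{as:weights}
The symmetric matrices $Q$ and $V$ are continuous, with $q_0I\le Q(t)\le q_1I$ and $v_0B_2B_2^\top\le V(t)\le v_1I_9$ for positive constants $q_0,q_1,v_0,v_1$.
\end{assumption}

The PE condition is equivalent to uniform observability of $(A,C(\cdot))$ \citep[Lemma~1]{BTM}. Assumption~\ref{as:weights} allows all the weights of that paper. It also allows the \emph{white-jerk weights} $V=B_2B_2^\top$, $Q=I$.

Define $\tilde x=x-\hat x$, $\tilde a=B_2^\top\tilde x$, $\tb=b_\omega-\hat b_\omega$ and $\tilde R=R\hat R^\top=\exp([\theta]_\times)$ with $\|\theta\|\le\pi$. The total error is $\varsigma=\|\tilde x\|+\|\theta\|+\|\tb\|$.

\begin{definition}\label{def:sg}
For a given field and motion, the observer is \emph{semi-globally stable at high gain} if, for every $\theta_0\in(0,\pi)$, there is $k_1^*$ with the following property. For all $k_1\ge k_1^*$ and $r>0$ there is $\gamma^*$ such that, for each $\gamma\ge\gamma^*$, there are $k,\eta>0$ for which
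\begin{equation}\label{expo}
\varsigma(t)\le k\,\ee^{-\eta t}\varsigma(0),\qquad t\ge0,
\end{equation}
along all solutions with $\|\theta(0)\|\le\theta_0$ and $\|\tilde x(0)\|\le r$.
\end{definition}

The gains are chosen in the same order as in the proof in \citep{BTM}. Our objective is to find the output matrices for which this property holds.

\section{Main Results}\label{sec:main}
\subsection{The Effective Bandwidth}
The matrix $\Sigma:=\gamma^{-1}\Delta_\gamma^{-1}P\Delta_\gamma^{-1}$ is positive definite. It satisfies $K=\gamma^6\Sigma C^\top Q$ and
\begin{equation}\label{Sigma}
\dot\Sigma=A\Sigma+\Sigma A^\top-\gamma^6\Sigma C^\top QC\Sigma+V_\gamma,\qquad V_\gamma:=\Delta_\gamma^{-1}V\Delta_\gamma^{-1}.
\end{equation}
For large $\gamma$ this is a Kalman filter that expects a jerk of order one and a measurement noise of order $\gamma^{-3}$. It will overlook a displacement that has little jerk and is barely seen by $C_p$. This motivates the following definition.

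\begin{definition}
The \emph{effective bandwidth} $\beta=\beta(\gamma)\ge0$ is given by
\begin{equation}\label{beta}
\beta^6:=\inf_{\phi\ne0}\frac{\q(\phi)}{\|\phi\|_2^2},\qquad
\q(\phi):=\int\big(\|\dddot\phi\|^2+\gamma^6\|C_p\phi\|^2\big)dt,
\end{equation}
where $\phi$ ranges over the test functions. A \emph{blind interval} is a nonempty open interval on which $\operatorname{rank}C_p(t)<3$ at every time.
\end{definition}

If $C_p=I_3$, then $\beta=\gamma$. The next lemma collects the basic properties of $\beta$ in general.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[i)] $\beta$ is nondecreasing, and $0<\beta(\gamma)\le c_p^{1/3}\gamma$.
\item[ii)] Some nonzero test function supported in an interval of length $2/\beta$ satisfies $\q(\phi)\le c\beta^6\|\phi\|_2^2$, with $c$ absolute.
\item[iii)] If there is a blind interval, then $C_p\phi=0$ for some nonzero test function, and $\beta$ is bounded.
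\item[iv)] If $C_p$ is periodic and $\beta$ is bounded, then there is a blind interval.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

Let $\Phi$ be the transition matrix of $A-KC$. For a solution of the unforced equation $\dot{\tilde x}=(A-KC)\tilde x$, put $\V(t):=\tilde x(t)^\top\Sigma(t)^{-1}\tilde x(t)$. Up to a power of $\gamma$, this is the Lyapunov function used in \citep{BTM}.

\begin{theorem}\label{thm:linear}
There are an absolute constant $\ell_0\ge1$ and constants $c,\alpha_0>0$, depending only on $c_p,q_0,q_1,v_0,v_1$, such that the following holds for all $\gamma\ge1$ and $P(0)>0$, with $\ell:=\ell_0/\beta$.
\begin{itemize}
\item[i)] $\beta\,\Delta_\beta\Sigma(t)\Delta_\beta\le cI_9$ for $t\ge\ell$. In particular $\|\Sigma_{kk}(t)\|\le c\beta^{2k-7}$ for $k=1,2,3$.
\item[ii)] $\sup_{t\ge0}\|\Sigma_{kk}(t)\|\ge c^{-1}\beta^{2k-7}$ for $k=1,2,3$.
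\item[iii)] $\V(t)\le c\,\ee^{-2\alpha_0\beta(t-s)}\V(s)$ for $t\ge s\ge0$.
\item[iv)] $\int_0^t\ee^{\alpha_0\beta(t-s)}\|\Delta_\beta\Phi(t,s)B_2\|\,ds\le c/\beta$ for $t\ge\ell$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:linear}. \end{proof}

By item iv), a bounded jerk produces errors $O(\beta^{-3})$, $O(\beta^{-2})$ and $O(\beta^{-1})$ in position, velocity and acceleration. These are the usual high-gain estimates with $\beta$ in place of $\gamma$. Item ii) gives
\begin{equation}\label{blowup}
\sup_{t\ge0}\|P(t)\|\ge c^{-1}(\gamma/\beta)^5,
\end{equation}
so $P$ can be bounded independently of $\gamma$ only if $\beta$ is of order $\gamma$.

When $V=I_9$, the matrix $V_\gamma$ tends to the white-jerk weight as $\gamma\to\infty$. For that weight we can find the best exponent in item iii). Let
\[
u(t):=(\cos t,\sin t,0)^\top,\qquad u_\perp:=\dot u .
\]

\begin{theorem}\label{thm:sharp}
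Let $V=B_2B_2^\top$ and $Q=I$. For each $\alpha\in\big(0,(2-\sqrt3)\beta\big)$ there is $k$, depending only on $\alpha/\beta$ and $c_p$, such that every unforced solution satisfies
\begin{equation}\label{sharp}
\V(t)\le k\,\ee^{-2\alpha(t-s)}\V(s),\qquad t\ge s\ge0 .
\end{equation}
The constant $2-\sqrt3$ is optimal. Indeed, for $C_p=\Pi(u(t))$ and $\gamma\to\infty$, one has $\beta\to1$, and the supremum of the rates $\alpha$ for which \eqref{sharp} holds with some $k$ tends to $2-\sqrt3$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

After a change of time unit, a line of sight that turns in a plane at angular speed $\Omega$ gives the limiting rate $(2-\sqrt3)\Omega\approx0.268\,\Omega$.

\subsection{Error Dynamics and Stability Analysis}
Differentiating the errors along \eqref{observer} gives, as in \citep{BTM},
\begin{equation}\label{error}
\begin{aligned}
\dot{\tilde x}&=(A-KC)\tilde x+B_2j,\qquad j:=(I_3-\tilde R^\top)\dot a_I+\tilde R^\top(a_I\times R\tb),\\
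\dot{\tilde R}&=-[R(\tb+k_1\sigma)]_\times\tilde R,\qquad \dot{\tilde b}_\omega=-\mathbf P(\hat b_\omega,-k_2\sigma),\\
R\sigma&=\rho_1\,m_I\times\tilde Rm_I+\rho_2\,a_I\times\tilde R\,\mathbf{sat}_{\hat c_2}(a_I-\tilde a).
\end{aligned}
\end{equation}
Theorem~\ref{thm:linear} controls the map from $j$ to $\tilde a$ without any uniform bound on $P$. This yields the following result, in which no periodicity is assumed.

\begin{theorem}\label{thm:stable}
\begin{itemize}
\item[i)] There are $k_1^*$ and $\beta^*$ such that, if $k_1\ge k_1^*$ and $\beta(\gamma)\ge\beta^*$, then \eqref{expo} holds for some $k,\eta>0$ and all sufficiently small $\varsigma(0)$. The two thresholds depend on $C_p$ only through $c_p$.
\item[ii)] If $\beta(\gamma)\to\infty$ as $\gamma\to\infty$, the observer is semi-globally stable at high gain.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:stable}. \end{proof}

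A blind interval obstructs this argument for every choice of $K$. Indeed, if $C_p\phi=0$, the input $j=\dddot\phi$ produces the error $\tilde x=(\phi,\dot\phi,\ddot\phi)$ and no innovation. The next theorem shows that, for periodic sensors, the obstruction causes actual instability. We restrict the weights as follows; constant multiples of the identity are included.

\begin{assumption}\label{as:const}
The weights $Q$ and $V$ are constant, and $VB_2=\bar vB_2$ for some $\bar v>0$.
\end{assumption}

\begin{theorem}\label{thm:iff}
Let $C_p$ be a given periodic matrix and let Assumption~\ref{as:const} hold. The following are equivalent.
\begin{itemize}
\item[a)] There is no blind interval, that is, $\operatorname{rank}C_p(t)=3$ on a dense set of times.
\item[b)] $\beta(\gamma)\to\infty$ as $\gamma\to\infty$.
\item[c)] The observer is semi-globally stable at high gain for every admissible field and motion.
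\end{itemize}
If they fail, there are a field $m_I$, an admissible motion with constant $a_I$ and $\omega$, and a number $k_1^*$, such that the zero error is Lyapunov unstable for all $k_1\ge k_1^*$ and all $\gamma\ge1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:iff}. \end{proof}

The unstable mode is the bias estimate. Part of the gyro drift goes unnoticed for a time that no gain can shorten. Meanwhile the body turns, and the correction is assigned to the wrong body axis.

\subsection{Bandwidth Analysis}
We now evaluate $\beta$ for the sensors considered in \citep{BTM}.

\begin{lemma}\label{lem:sensors}
\begin{itemize}
\item[i)] Suppose that every interval of length $4\tau$ contains an interval of length $\tau$ on which $\sigma_{\min}(C_p)\ge s$. Then $\beta\ge c\min(s^{1/3}\gamma,1/\tau)$, with $c>0$ absolute.
\item[ii)] Suppose that $C_p$ is periodic and $\sigma_{\min}(C_p(t))\ge s\operatorname{dist}(t,Z)$, where $s>0$ and $Z$ is a nonempty, periodic, locally finite set. Then $\liminf_{\gamma\to\infty}\gamma^{-3/4}\beta>0$.
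\item[iii)] If $\operatorname{rank}C_p(t_0)<3$ at some $t_0>0$ near which $C_p$ is $C^1$, then $\beta=O(\gamma^{3/4})$.
\item[iv)] If $C_p(t)(p(t)-p_1)\equiv0$ for a fixed point $p_1$, and $\|p-p_1\|\ge d>0$, then $\beta^3\le c_3/d$ for all $\gamma$. If in addition $p$ is periodic, then $\beta^6\le\langle\|\dot a_I\|^2\rangle/\langle\|p-p_1\|^2\rangle$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:sensors}. \end{proof}

By item iii) and \eqref{blowup}, one instant of rank loss already makes $\sup_t\|P(t)\|$ grow at least like $\gamma^{5/4}$.

\subsubsection{Full Position Measurements}
If $\sigma_{\min}(C_p)$ is bounded away from zero, then $\beta$ is of order $\gamma$, and Theorem~\ref{thm:stable} recovers the result of \citep{BTM}. For a given class of motions, sufficiently short and well separated outages preserve local stability at high gain, by Lemma~\ref{lem:sensors}~i) and Theorem~\ref{thm:stable}~i). On the other hand, under Assumption~\ref{as:const}, periodic outages of any positive length destabilize the observer for some field and motion.

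\subsubsection{Range Measurements}
For ranges to anchors $p_i(t)$, the rows of $C_p$ are $(\bar p-p_i)^\top$, where $\bar p$ is an affine combination of the anchors. This matrix does not depend on the vehicle, and it loses rank exactly when the anchors are coplanar. Consider smooth periodic anchor paths under Assumption~\ref{as:const}. By Theorem~\ref{thm:iff}, two or three moving anchors never give property c), even when they provide PE. Four anchors that are coplanar only at isolated times always do.

\subsubsection{Bearing Measurements}
A camera at $p_1$ gives $C_p=\Pi(n)$, where $n=(p-p_1)/\|p-p_1\|$. By Lemma~\ref{lem:sensors}~iv), the bandwidth is at most $(\text{jerk}/\text{range})^{1/3}$. Thus the jerk bound in Assumption~\ref{as:motion} itself caps the bandwidth. For the eight-shaped flight simulated in \citep{BTM}, the two means in that lemma are $17/128$ and $101/8$, so $\beta<0.47\ \mathrm{s}^{-1}$ for every $\gamma$.

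With an altimeter, $\sigma_{\min}(C_p)^2=1-\sqrt{1-(e_3^\top n)^2}\ge(e_3^\top n)^2/2$. If a periodic flight avoids the altitude of the camera, $\beta$ is of order $\gamma$. If it crosses that altitude, always with nonzero vertical speed, $\beta$ is of exact order $\gamma^{3/4}$. In the second case $P$ is not uniformly bounded, but Theorem~\ref{thm:stable}~ii) still applies.

For cameras $C_p$ depends on the flight, so the negative part of Theorem~\ref{thm:iff} does not apply directly. The next result gives a flight and its own bearings for which the observer fails. It needs no special magnetic field.

\begin{theorem}\label{thm:circle}
Let Assumption~\ref{as:const} hold, let $m_I\times e_3\ne0$ and let $\|b_\omega\|<c_5$. Consider the level turn around a camera at the origin,
\[
p(t)=d\,u(\Omega t),\qquad R(t)=\exp(\Omega t[e_3]_\times),\qquad C_p(t)=\Pi(u(\Omega t)),\qquad d,\Omega>0 .
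\]
There is $a^*>0$ such that, whenever $d\,\Omega^2\le a^*$, Assumptions~\ref{as:motion} and~\ref{as:pe} hold and there are $k_1^*,\gamma^*$ for which the zero error is Lyapunov unstable for all $k_1\ge k_1^*$ and $\gamma\ge\gamma^*$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:circle}. \end{proof}

With $V=I_9$ and $Q=I_3$ this flight meets every hypothesis of \citep[Theorem~1]{BTM}, so the exponential stability asserted there does not hold in general.

The failure is not due to a lack of observability. Suppose that $(p',v',R',b'_\omega)$ produces the same measurements. From $\dot m_B=m_B\times(\omega^y-b_\omega)$ we get $(b_\omega-b'_\omega)\times m_B\equiv0$. The direction of $m_B$ varies, so $b'_\omega=b_\omega$. Hence $R'=R_0R$ for a constant rotation $R_0$ that fixes $m_I$, and $p'-p=\frac g2t^2(I_3-R_0)e_3+O(1+t)$. This difference is parallel to $u(\Omega t)$ at all times. Therefore $R_0e_3=e_3$, and so $R_0=I_3$. Then $p'-p$ is affine in $t$, and it must vanish.

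\section{Conclusion}\label{sec:conclusion}
Under partial position information, the quantity that plays the role of the high gain is $\beta(\gamma)$. Persistent excitation makes it positive, but does not make it large. When it is unbounded, the navigation observer is semi-globally stable at high gain. For periodic sensors and the constant weights of Assumption~\ref{as:const}, this is also necessary for stability along all admissible fields and motions, and it reduces to a rank test. We have not proved necessity for non-periodic sensors, and the constant $2-\sqrt3$ is established only for white-jerk weights. The instability results concern large $k_1$ and particular motions, so they do not conflict with the simulations and experiments reported in \citep{BTM}.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
i) Monotonicity is clear. The upper bound follows by testing with $\phi(t/N)$ and letting $N\to\infty$. For positivity, let $\bar\phi$ be the mean of $\phi$ on an interval $J$ of length $\delta$. Then $\sqrt\mu\|\bar\phi\|_J\le\|C_p\bar\phi\|_J$ and $\|\phi-\bar\phi\|_J\le\delta\|\dot\phi\|_J$. Summing squares over consecutive intervals gives $\|\phi\|_2\le k(\|C_p\phi\|_2+\|\dot\phi\|_2)$ for some $k$. Since $\|\dot\phi\|_2\le\|\phi\|_2^{2/3}\|\dddot\phi\|_2^{1/3}$, the value $\q(\phi)$ is bounded away from zero when $\|\phi\|_2=1$.

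ii) Take $f\neq0$ with $\q(f)\le2\beta^6\|f\|_2^2$. Take a smooth partition of unity $(\chi_i)$, with $\chi_i$ supported in $[(i-1)/\beta,(i+1)/\beta]$ and $|\chi_i^{(k)}|\le c\beta^k$ for $k\le3$. By \eqref{I1}, $\sum_i\q(\chi_if)\le c\beta^6\|f\|_2^2$. Also $\sum_i\|\chi_if\|_2^2\ge\|f\|_2^2/2$. Hence one of the functions $\chi_if$ has the required property.

iii) A blind interval contains an open interval on which $C_p$ is $C^3$ and has constant rank. There the orthogonal projector onto $\ker C_p$ is $C^3$ and nonzero. Applying it to a suitable constant vector and multiplying by a bump function gives $\phi$. For this function $\q(\phi)$ does not depend on $\gamma$.

iv) Normalize the functions from ii) so that $\|\phi_\gamma\|_2=1$. Since $\beta\ge\beta(1)$, translation by multiples of the period puts their supports in one compact interval. They are bounded in $H^3$, and $\|C_p\phi_\gamma\|_2=O(\gamma^{-3})$. A subsequence converges uniformly to a nonzero continuous $\phi$ with $C_p\phi=0$ almost everywhere. Any open interval on which $\phi\ne0$ and $C_p$ is continuous is blind. \qed

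\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
In this appendix $a\lesssim b$ means $a\le cb$, with $c$ depending only on $c_p,q_0,q_1,v_0,v_1$. In particular $\beta\lesssim\gamma$. The letter $J$ denotes an interval of length $\ell$ in $[0,\infty)$, and $\q_J$ is the integral in \eqref{beta} taken over $J$.

\emph{Step 1: local coercivity.} Let $\phi\in H^3(J)$. Take a cut-off $0\le\chi\le1$ supported in $J$, equal to one on its middle half, with $|\chi^{(k)}|\le c\ell^{-k}$. By \eqref{beta} and \eqref{I1},
\[
\beta^3\|\chi\phi\|_J\le\q(\chi\phi)^{1/2}\le c\,\q_J(\phi)^{1/2}+c\,\ell^{-3}\|\phi\|_J .
\]
With \eqref{I2} this gives $\beta^3\|\phi\|_J\le c(1+\ell_0^3)\q_J(\phi)^{1/2}+c\,\ell_0^{-3}\beta^3\|\phi\|_J$, where $c$ is absolute. Fix $\ell_0$ so large that the last term can be absorbed. Using \eqref{I1} again,
\begin{equation}\label{coer}
\beta^{3-k}\|\phi^{(k)}\|_J\le c\,\q_J(\phi)^{1/2},\qquad 0\le k\le3 .
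\end{equation}

Next let $\xi\in H^1(J;\R^9)$ and $w:=\Delta_\gamma(\dot\xi-A\xi)$. We claim that
\begin{equation}\label{coer2}
\beta\sup_J\|\Delta_\beta\xi\|^2\lesssim\|w\|_J^2+\gamma^6\|C\xi\|_J^2=:D .
\end{equation}
Put $F=[\gamma^3I_3,3\gamma^2I_3,3\gamma I_3]$, and solve $\dot\zeta=(A-B_2F)\zeta+\Delta_\gamma^{-1}w$ with $\zeta=0$ at the left end of $J$. The matrix $\Delta_\gamma(A-B_2F)\Delta_\gamma^{-1}$ is $\gamma$ times a fixed Hurwitz matrix, so $\gamma\|\Delta_\gamma\zeta\|_J\lesssim\|w\|_J$. Moreover $\xi-\zeta=(\phi,\dot\phi,\ddot\phi)$ with $\dddot\phi=F\zeta$, so $\q_J(\phi)\lesssim D$. By \eqref{coer} and $\beta\lesssim\gamma$ we get $\beta^2\|\Delta_\beta\xi\|_J^2\lesssim D$. Since $\Delta_\beta\dot\xi=\beta A\Delta_\beta\xi+\Delta_\beta\Delta_\gamma^{-1}w$, also $\|\Delta_\beta\dot\xi\|_J^2\lesssim D$. Now \eqref{I3} gives \eqref{coer2}.

\emph{Step 2: the Hamiltonian system.} Consider any solution of
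\begin{equation}\label{ham}
\dot\xi=A\xi+V_\gamma\lambda,\qquad \dot\lambda=-A^\top\lambda+\gamma^6C^\top QC\xi .
\end{equation}
The function $\En:=\lambda^\top\xi$ satisfies
\begin{equation}\label{dE}
\dot\En=\lambda^\top V_\gamma\lambda+\gamma^6\xi^\top C^\top QC\xi\ge v_0\|\lambda_3\|^2+q_0\gamma^6\|C\xi\|^2 .
\end{equation}
With $D_J:=\int_J\dot\En$, we claim that
\begin{equation}\label{local}
\beta\sup_J\|\Delta_\beta\xi\|^2+\sup_J|\En|\lesssim D_J .
\end{equation}
Here $w=V\Delta_\gamma^{-1}\lambda$, so $\|w\|^2\le v_1\dot\En$, and the first bound follows from \eqref{coer2}.

For the second, note that $\dot\lambda_3=-\lambda_2$, $\dot\lambda_2=-\lambda_1$ and $\dddot\lambda_3=\gamma^6C_p^\top QC\xi$. Hence $\|\lambda_3\|_J\lesssim D_J^{1/2}$ and $\|\dddot\lambda_3\|_J\lesssim\gamma^3D_J^{1/2}$. Inequality \eqref{I1} with $s=c_p^{-1/3}/\gamma\le\ell$ gives $\|\lambda_2\|_J\lesssim\gamma D_J^{1/2}$. Let $\chi\ge0$ be smooth and supported in $J$, with $\int\chi=1$ and $|\chi^{(k)}|\lesssim\beta^{k+1}$ for $k\le2$. Two integrations by parts give
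\[
\int\chi\En=\gamma^{-2}\int\chi\lambda_2^\top w_1+\int\lambda_3^\top\big(\ddot\chi\xi_1+3\dot\chi\xi_2+3\chi\xi_3+\gamma^{-2}\dot\chi w_1+2\gamma^{-1}\chi w_2\big).
\]
By the Cauchy--Schwarz inequality and the preceding bounds, each term is $\lesssim D_J$ in absolute value. Since $\En$ varies by $D_J$ on $J$, \eqref{local} follows.

\emph{Step 3: upper bounds.} Fix $t$ and $z\in\R^9$. By \eqref{Sigma}, the pair
\begin{equation}\label{adjoint}
\lambda(s)=\Phi(t,s)^\top z,\qquad \xi(s)=\Sigma(s)\lambda(s)
\end{equation}
solves \eqref{ham}, and $\En=\lambda^\top\Sigma\lambda$ is nonnegative and nondecreasing. On $J=[t-\ell,t]$, inequality \eqref{local} gives $\beta\|\Delta_\beta\Sigma(t)z\|^2\lesssim z^\top\Sigma(t)z$ for all $z$. This proves i).

Inequality \eqref{local} also gives $\En(s)\le c(\En(s+\ell)-\En(s))$, that is, $\En(s)\le\frac c{1+c}\En(s+\ell)$. Iterating, we find $\alpha_0>0$ with
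\begin{equation}\label{Edecay}
\En(s)\lesssim\ee^{-4\alpha_0\beta(t-s)}\En(t),\qquad 0\le s\le t .
\end{equation}
For any $\epsilon>0$, the inequality $\En(s)\le\epsilon\En(t)$ holds for all $z$ if and only if $\V(t)\le\epsilon\V(s)$ holds for all unforced solutions. Indeed, both say that
\begin{equation}\label{dual}
\|\Sigma(t)^{-1/2}\Phi(t,s)\Sigma(s)^{1/2}\|^2\le\epsilon .
\end{equation}
This proves iii).

For iv), take $z=\Delta_\beta z'$ with $\|z'\|=1$, so that $\En(t)\lesssim1/\beta$ by i). By \eqref{dE} and \eqref{Edecay}, the integral of $\|\lambda_3\|$ over $[t-(i+1)\ell,t-i\ell]\cap[0,t]$ is at most
\[
\big(\ell\,\En(t-i\ell)/v_0\big)^{1/2}\lesssim\beta^{-1}\ee^{-2\alpha_0\ell_0i}.
\]
Multiply by $\ee^{\alpha_0\ell_0(i+1)}$, and sum over $i$ and over an orthonormal basis of vectors $z'$.

\emph{Step 4: lower bounds.} Let $\phi$ be a test function and $X=(\phi,\dot\phi,\ddot\phi)$. Along \eqref{adjoint}, the derivative of $\lambda^\top X$ is $\lambda_3^\top\dddot\phi+\gamma^6\xi^\top C^\top QC_p\phi$, and $X(0)=0$. By \eqref{dE} and the Cauchy--Schwarz inequality,
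\begin{equation}\label{lower}
(z^\top X(t))^2\lesssim\q(\phi)\,z^\top\Sigma(t)z .
\end{equation}
The function from Lemma~\ref{lem:basic}~ii) is supported in an interval of length $2/\beta$, so $\sup\|\phi^{(k-1)}\|^2\gtrsim\beta^{2k-1}\|\phi\|_2^2$. Inserting it in \eqref{lower} proves ii). \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{A weighted inequality.} Let $a=2-\sqrt3=\tan(\pi/12)$ and $\vartheta=\re(1+ia)^5=0.3078\ldots$, so that $a^6<\vartheta<1$. For real $\nu$,
\begin{equation}\label{pich}
\re(\nu+ia)^6-\vartheta(\nu^6-1)=(\nu^2-1)^2\big((1-\vartheta)\nu^2+\vartheta-a^6\big)\ge0 .
\end{equation}
Indeed, the left side is even, and it vanishes together with its derivative at $\nu=1$. Its leading and constant coefficients then determine the remaining factor.

Write $\alpha=a\beta'$ with $\beta'<\beta$, and let $\q(\cdot,\cdot)$ be the bilinear form of $\q$. Let $W(\tau)$ be a positive multiple of $\ee^{\alpha\tau}$ or of $\ee^{-\alpha\tau}$. For a test function $f$ with unitary Fourier transform $\hat f$, Plancherel's theorem and \eqref{pich} give
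\begin{equation}\label{twist}
\begin{aligned}
\q(W^{-1}f,Wf)&=\int\re(\nu+i\alpha)^6\|\hat f(\nu)\|^2d\nu+\gamma^6\|C_pf\|_2^2\\
&\ge\vartheta\big(\q(f)-\beta'^6\|f\|_2^2\big)\ge\vartheta\big(1-(\beta'/\beta)^6\big)\q(f).
\end{aligned}
\end{equation}
By \eqref{coer} and Leibniz's rule, we also have
\begin{equation}\label{weight}
\q_J(Wf)\le c\,W(\tau)^2\q_J(f),\qquad \tau\in J,\quad |J|=\ell .
\end{equation}

\emph{Decay.} For the present weights, \eqref{ham} reads
\[
\xi=(\phi,\dot\phi,\ddot\phi),\qquad \lambda=(\phi^{(5)},-\phi^{(4)},\dddot\phi),\qquad \phi^{(6)}=\gamma^6C_p^\top C_p\phi,
\]
and $D_J=\q_J(\phi)$. Take the solution \eqref{adjoint} and a time $s\in[0,t-3\ell]$. Then $\q(\phi,\psi)=0$ for all $\psi\in H_0^3(s,t)$. Let $J_-=[s,s+\ell]$ and $J_+=[t-\ell,t]$. Let $\chi$ be a cut-off supported in $[s,t]$, equal to one between $J_-$ and $J_+$, with $|\chi^{(k)}|\le c\ell^{-k}$. Subtracting $\q(\phi,\chi\psi)=0$ gives
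\[
\q(\chi\phi,\psi)=F_-(\psi)+F_+(\psi),\qquad
F_\pm(\psi):=\int_{J_\pm}\big((\chi\phi)^{(3)}\cdot\dddot\psi-\dddot\phi\cdot(\chi\psi)^{(3)}\big).
\]
By \eqref{coer}, $|F_\pm(\psi)|^2\le cD_{J_\pm}\q_{J_\pm}(\psi)$. Hence $\chi\phi=\phi_-+\phi_+$, where $\phi_\pm\in H_0^3(s,t)$ represents $F_\pm$ in the inner product $\q$.

Put $W_-(\tau)=\ee^{\alpha(\tau-s)}$, $W_+(\tau)=\ee^{\alpha(t-\tau)}$ and $f_\pm=W_\pm\phi_\pm$. Below, $k$ denotes constants that depend only on $\alpha/\beta$ and $c_p$. By \eqref{twist} and \eqref{weight},
\[
\q(f_\pm)\le kF_\pm(W_\pm f_\pm)\le kD_{J_\pm}^{1/2}\q(f_\pm)^{1/2},
\]
so $\q(f_\pm)\le kD_{J_\pm}$. Let $J=[\tau,\tau+\ell]$ lie between $J_-$ and $J_+$. Then $D_{J_-}\le\En(\tau)$ and $D_{J_+}\le\En(t)$, and \eqref{local} and \eqref{weight} give
\[
\En(\tau)\le c\,\q_J(\phi_-+\phi_+)\le k\,\ee^{-2\alpha(\tau-s)}\En(\tau)+k\,\ee^{-2\alpha(t-\tau)}\En(t).
\]
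Choose $N\ge1$ with $k\ee^{-2\alpha N\ell}\le1/2$, and take $s=\tau-N\ell$. We obtain $\En(\tau)\le2k\ee^{-2\alpha(t-\tau)}\En(t)$ for $N\ell\le\tau\le t-2\ell$. Since $\En$ is nondecreasing, this extends to all $0\le\tau\le t$ with a larger $k$. By \eqref{dual}, it is equivalent to \eqref{sharp}.

\emph{Optimality.} Let $C_p=\Pi(u)$. Testing with $f(t/N)u(t)$, for a bump function $f$ and $N\to\infty$, gives $\beta\le1$. The vertical component of a test function contributes at least $\gamma^6$ times its squared norm to $\q$. Identify the horizontal plane with $\mathbb C$, and write the horizontal component as $z(t)\ee^{it}$. With $z_1=\hat z(\nu)$ and $z_2=\overline{\hat z(-\nu)}$, its squared norm is $\int_0^\infty(|z_1|^2+|z_2|^2)d\nu$, and its contribution to $\q$ is
\[
\int_0^\infty\Big((\nu+1)^6|z_1|^2+(\nu-1)^6|z_2|^2+\tfrac12\gamma^6|z_1-z_2|^2\Big)d\nu .
\]
For $\nu\ge2$, the least eigenvalue of this Hermitian form is at least one. On $[0,2]$ it converges uniformly, as $\gamma\to\infty$, to $\frac12((\nu+1)^6+(\nu-1)^6)\ge1$. Hence $\beta\to1$.

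A function $\phi=\ee^{-\alpha t}(r_1u+r_2u_\perp)$ solves $\phi^{(6)}=\gamma^6\Pi(u)\phi$ if and only if $(i-\alpha)^6(r_1+ir_2)=i\gamma^6r_2$. A nonzero real pair $(r_1,r_2)$ exists exactly when
\[
\re(\alpha+i)^6=\gamma^{-6}(\alpha^2+1)^6 .
\]
The left side has a simple zero at $\alpha=a$, so there are real solutions $\alpha_\gamma\to a$. For the corresponding solution of \eqref{ham}, identity \eqref{dE} gives $\En=-k_\gamma\ee^{-2\alpha_\gamma t}$ with $k_\gamma>0$. By \eqref{Sigma}, $\tilde x=\xi-\Sigma\lambda$ solves the unforced error equation, and
\[
\V=\xi^\top\Sigma^{-1}\xi-2\En+\lambda^\top\Sigma\lambda\ge2k_\gamma\ee^{-2\alpha_\gamma t}.
\]
The best rate therefore lies between $a\beta$ and $\alpha_\gamma$, and both tend to $a$. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
Fix $\theta_0\in(0,\pi)$, and let $\theta_1=(\theta_0+\pi)/2$, $\kappa=k_2/k_1$ and $c_b=2c_5+\epsilon_b$. Constants denoted by $c$ may now depend on $\theta_0$, $\|m_I\|$, $c_p$, the fixed parameters, and the bounds in Assumptions~\ref{as:motion} and~\ref{as:weights}. They do not depend on $k_1\ge1$ or on $\gamma$. Constants denoted by $k$ may depend on all the data and gains. At all times,
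\begin{equation}\label{apriori}
\|\tb\|\le c_b,\qquad \|j\|\le c(\|\theta\|+\|\tb\|),\qquad \|\sigma\|\le c\min(1,\|\theta\|+\|\tilde a\|).
\end{equation}
Solutions therefore exist globally. By Gronwall's lemma, $\varsigma(t)\le k\varsigma(0)$ on each bounded interval.

\emph{Attitude and bias.} While $\|\theta\|\le\theta_1$, one has $\dot\theta=-\Gamma(\theta)R(\tb+k_1\sigma)$, where $\Gamma$ is the inverse left Jacobian of the exponential map. It satisfies $\theta^\top\Gamma(\theta)=\theta^\top$ and $\|\Gamma(\theta)-I_3\|\le c\|\theta\|$. The matrix
\begin{equation}\label{Emat}
E:=-\rho_1[m_I]_\times^2-\rho_2[a_I]_\times^2
\end{equation}
is uniformly positive definite by Assumption~\ref{as:motion}. The saturation is $1$-Lipschitz and fixes $a_I$, so Rodrigues' formula gives
\[
\theta^\top R\sigma\ge\frac{\sin\|\theta\|}{\|\theta\|}\,\theta^\top E\theta-\rho_2c_2\|\theta\|\|\tilde a\| .
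\]
Consequently, almost everywhere,
\begin{equation}\label{dtheta}
\tfrac d{dt}\|\theta\|\le-c^{-1}k_1\|\theta\|+\|\tb\|+ck_1\|\tilde a\| .
\end{equation}
Let $U=\frac12\|\tb\|^2+\kappa\tb^\top R^\top\theta$. It satisfies $\frac14\|\tb\|^2-\kappa^2\|\theta\|^2\le U\le\|\tb\|^2+\kappa^2\|\theta\|^2$. By \eqref{proj}, the derivative of its first term is at most $k_2\tb^\top\sigma$. This is cancelled by a term in
\[
\kappa\tb^\top R^\top\dot\theta\le-\kappa\|\tb\|^2-k_2\tb^\top\sigma+c\|\tb\|\|\theta\|(\kappa\|\tb\|+k_2\|\sigma\|).
\]
The other terms of $\dot U$ are at most $\kappa(k_2\|\sigma\|+c_4\|\tb\|)\|\theta\|$. By \eqref{apriori} and Young's inequality,
\begin{equation}\label{dU}
\dot U\le-\tfrac\kappa2U+c(\kappa+\|\tb\|)(\|\theta\|^2+\|\tilde a\|^2).
\end{equation}

\emph{Small gain.} Suppose that $\|\theta\|\le\theta_1$ and $\|\tb\|\le\bar b$ on $[t_1,t_2]$, where $t_1\ge\ell$. Suppose also that
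\begin{equation}\label{smallgain}
(1+k_1\bar b)^{1/2}(k_1^{-1}+\beta^{-1})\le\varepsilon_* ,
\end{equation}
where $\varepsilon_*$ is a small constant of the same type as $c$. Put $\eta=\kappa/8$ and $|f|_\eta=\sup_{[t_1,t_2]}\ee^{\eta(t-t_1)}\|f(t)\|$. For small $\varepsilon_*$, the rate $\eta$ is below $\alpha_0\beta$ and below half the rate in \eqref{dtheta}. Theorem~\ref{thm:linear}, \eqref{dtheta} and \eqref{dU} give, in turn,
\begin{align*}
|\tilde a|_\eta\le|\Delta_\beta\tilde x|_\eta&\le k\varsigma(t_1)+c\beta^{-1}(|\theta|_\eta+|\tb|_\eta),\\
|\theta|_\eta&\le\varsigma(t_1)+ck_1^{-1}|\tb|_\eta+c|\tilde a|_\eta,\\
|\tb|_\eta&\le c\varsigma(t_1)+c(1+k_1\bar b)^{1/2}(|\theta|_\eta+|\tilde a|_\eta).
\end{align*}
The first two lines yield $|\theta|_\eta+|\tilde a|_\eta\le k\varsigma(t_1)+c(k_1^{-1}+\beta^{-1})|\tb|_\eta$. Substituting in the third and using \eqref{smallgain}, we get
\begin{equation}\label{closed}
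\varsigma(t)\le k\,\ee^{-\eta(t-t_1)}\varsigma(t_1),\qquad t\in[t_1,t_2],
\end{equation}
with $k$ independent of $t_2$ and of the solution.

\emph{Item i).} Take $\bar b=1/k_1$ and $t_1=\ell$. Then \eqref{smallgain} holds if $k_1,\beta\ge3/\varepsilon_*$. If $\varsigma(0)$ is small, \eqref{closed} prevents $\|\theta\|$ from reaching $\theta_1$ and $\|\tb\|$ from reaching $\bar b$. So $t_2$ is arbitrary, and \eqref{expo} follows.

\emph{Item ii).} Take $\bar b=c_b$. Choose $k_1^*$ so that, for all $k_1\ge k_1^*$, one has $(1+k_1c_b)^{1/2}/k_1\le\varepsilon_*/2$ and, with the constant in \eqref{dtheta}, $c^{-1}k_1\theta_1\ge2c_b$. Fix such a $k_1$. Since $\frac d{dt}\|\theta\|\le ck_1$, there is $t_1>0$, independent of $\gamma$, such that $\|\theta\|\le\theta_1$ on $[0,t_1]$. For large $\gamma$ we have $\ell\le t_1$, and \eqref{smallgain} holds. By Theorem~\ref{thm:linear} and \eqref{apriori},
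\[
\|\tilde a(t)\|\le c\beta^{-1/2}\V(t_1)^{1/2}+c\beta^{-1},\qquad t\ge t_1,
\]
where $\V$ is evaluated along $\Phi(t,0)\tilde x(0)$. Note that $\V(0)\le\gamma^5\|P(0)^{-1}\|r^2$.

There is no blind interval, by Lemma~\ref{lem:basic}~iii). Hence $C_p$ is $C^3$ and satisfies $\sigma_{\min}(C_p)\ge s>0$ on some interval $[t',t'']\subset(0,t_1)$ with $t'<t''$. Apply Theorem~\ref{thm:linear}~iii), with initial time $t'$, to the output matrix that equals $C_p$ on $[t',t'']$ and is constant afterwards. Its bandwidth is at least $s^{1/3}\gamma$. Thus $\V$ contracts on $[t',t'']$ by a factor that is exponentially small in $\gamma$, and $\V(t_1)\to0$ as $\gamma\to\infty$.

It follows that $\sup_{t\ge t_1}\|\tilde a(t)\|\to0$, uniformly over the initial conditions considered. For large $\gamma$, the right side of \eqref{dtheta} is then negative whenever $t\ge t_1$ and $\|\theta\|=\theta_1$. So $\|\theta\|\le\theta_1$ at all times, and \eqref{closed} gives \eqref{expo}. \qed

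\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}
Lemma~\ref{lem:basic} shows that a) and b) are equivalent, and Theorem~\ref{thm:stable} shows that b) implies c). It remains to produce the instability when there is a blind interval. We first derive a criterion that holds for every periodic $C_p$.

\subsection*{An instability criterion}
Let $\Sigma^\circ$ be the periodic solution of \eqref{Sigma} given by (F1), with gain $K^\circ$ and transition matrix $\Phi^\circ$. Define
\[
G(t,\tau)=B_2^\top\Phi^\circ(t,\tau)B_2,\qquad (\G f)(t)=\int_{-\infty}^tG(t,\tau)f(\tau)\,d\tau .
\]
By periodicity, the estimates of Appendix~\ref{app:linear} hold for $\Sigma^\circ$ on the whole real line. In particular, for all $t$ and all $\gamma\ge1$,
\begin{equation}\label{Gbound}
\int_{-\infty}^t\ee^{\alpha_0\beta(1)(t-\tau)}\|G(t,\tau)\|\,d\tau\le c/\beta(1).
\end{equation}
Let $(f_1,f_2,f_3)$ be a right-handed orthonormal frame, and let
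\[
a_0=-gf_3,\qquad m_I=\|m_I\|(\cos\iota\,f_3+\sin\iota\,f_2)\neq0,\qquad 0<\iota<\pi .
\]
Let $E_0$ be the matrix \eqref{Emat} for $a_I=a_0$. A direct check shows that $\rho_2g^2E_0^{-1}$ agrees on $f_3^\perp$ with
\[
S:=\bar\rho f_1f_1^\top+f_2f_2^\top+\cot\iota\,f_3f_2^\top,\qquad \bar\rho:=\frac{\rho_2g^2}{\rho_1\|m_I\|^2+\rho_2g^2}\in(0,1).
\]

\begin{lemma}\label{lem:floquet}
Let $C_p$ and the smooth attitude $R$ be $T$-periodic, let $\|b_\omega\|<c_5$, and put
\begin{equation}\label{M}
M_\gamma:=I_3-\big\langle\dot R^\top S[f_3]_\times\,\G([f_3]_\times R)\big\rangle .
\end{equation}
Suppose that there are $\delta_0>0$ and $\gamma_0\ge1$ such that, for every $\gamma\ge\gamma_0$, $M_\gamma$ has an eigenvalue with real part at most $-\delta_0$. Then there is $\varepsilon_0>0$, independent of $k_2$, such that the zero error is unstable whenever $\gamma\ge\gamma_0$, $a_I$ is $T$-periodic, and
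\[
\varepsilon:=(1+k_2)/k_1+\sup\|a_I-a_0\|+\sup\|\dot a_I\|\le\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
The projection and the saturation are inactive near zero error, and $K-K^\circ\to0$. By (F2), it suffices to find a Floquet exponent with positive real part for the linearization of \eqref{error} with gain $K^\circ$. Writing $b$ for the bias error and $\kappa=k_2/k_1$, this linearization is
\begin{align*}
\dot{\tilde x}&=(A-K^\circ C)\tilde x+B_2(\theta\times\dot a_I+a_I\times Rb),\\
\dot\theta&=-Rb-k_1(E\theta-\rho_2a_I\times\tilde a),\\
\dot b&=-\kappa(b+R^\top\dot\theta).
\end{align*}
We seek a solution equal to $\ee^{\kappa zt}$ times a $T$-periodic function, with $z\in\mathbb C$ and $|z|<\sup_\gamma\|M_\gamma\|+1$. We keep the same letters for the periodic factors. All operators below act on continuous periodic functions with the supremum norm and are analytic in $z$. All $O(\cdot)$ terms are uniform in $z$, $\gamma$ and $k_2$ for small $\varepsilon$.

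By \eqref{Gbound}, the first equation becomes
\[
\tilde a=(\G+O(\kappa))(\theta\times\dot a_I+a_I\times Rb).
\]
The second becomes
\begin{equation}\label{thetaeq}
(\partial_t+\kappa z+k_1E)\theta=-Rb+k_1\rho_2a_I\times\tilde a .
\end{equation}
Since $E$ is uniformly positive definite, the operator on the left has an inverse of norm $O(1/k_1)$. The loop from $\theta$ to itself thus has gain $O(\varepsilon)$. Hence the two equations have a unique solution $\theta=\mathcal Tb$, with $\mathcal T=O(1)$ and $\tilde a=\G(a_0\times Rb)+O(\varepsilon)b$. Multiply \eqref{thetaeq} by $k_1^{-1}\dot R^\top E_0^{-1}$, take the mean, and integrate the term containing $\dot\theta$ by parts. This gives
\begin{equation}\label{mean}
\langle\dot R^\top\mathcal Tb\rangle=\big\langle\dot R^\top S[f_3]_\times\G([f_3]_\times Rb)\big\rangle+O(\varepsilon)b .
\end{equation}

In the variable $\psi=b+\kappa R^\top\theta$, the third equation reads
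\[
\dot\psi=-\kappa(z+\mathcal H)\psi,\qquad \mathcal H:=(I-\dot R^\top\mathcal T)(I+\kappa R^\top\mathcal T)^{-1}=O(1).
\]
Write $\psi=\psi_0+\psi_1$, with $\psi_0$ constant and $\langle\psi_1\rangle=0$. Integration is a bounded operator on zero-mean periodic functions. The zero-mean part of the equation therefore has a unique solution $\psi_1=O(\kappa)\psi_0$. By \eqref{mean}, the mean part becomes
\[
(zI_3+M_\gamma+O(\varepsilon))\psi_0=0 .
\]
For small $\varepsilon$, the determinant of this matrix has a zero with $\re z>0$. Otherwise there would be a sequence of counterexamples along which $\varepsilon\to0$ and $M_\gamma$ converges to some $M$. The polynomial $\det(zI_3+M)$ has a zero with $\re z\ge\delta_0$, and Hurwitz's theorem would give a contradiction. The required Floquet exponent is $\kappa z$.
\end{proof}

\subsection*{The destabilizing motion}
Let $\phi$ be a nonzero test function with $C_p\phi=0$. Choose the frame so that $f_1^\top\ddot\phi\not\equiv0$. Since $\q(\phi)$ does not depend on $\gamma$, inequality \eqref{lower} gives $s_0>0$ such that $\langle f_1^\top\Sigma_{33}^\circ f_1\rangle\ge2\bar vs_0$ for all $\gamma\ge1$.

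We have $A^\top B_2=0$ and $V_\gamma B_2=\bar vB_2$. Hence \eqref{Sigma} gives $\frac d{dt}\Sigma^\circ B_2=(A-K^\circ C)\Sigma^\circ B_2+\bar vB_2$, and so
\[
\int_{-\infty}^tG(t,\tau)\,d\tau=\Sigma^\circ_{33}(t)/\bar v .
\]
By \eqref{Gbound}, for all sufficiently small $\nu>0$ and all $\gamma\ge1$,
\[
\Big\langle\int_{-\infty}^tf_1^\top G(t,\tau)f_1\cos(\nu(t-\tau))\,d\tau\Big\rangle\ge s_0 .
\]
Fix such a $\nu$ for which $2\pi/\nu$ is a multiple of the period of $C_p$. Take $a_I=a_0$, $b_\omega=0$ and $R(t)=\exp(-\nu t[f_1]_\times)$. Then
\[
f_2^\top[f_3]_\times=f_1^\top,\qquad [f_3]_\times R(\tau)\dot R(t)^\top f_3=\nu\cos(\nu(t-\tau))f_1 .
\]
The term $\cot\iota\,f_3f_2^\top$ of $S$ therefore contributes at most $-\nu s_0\cot\iota$ to $\operatorname{tr}M_\gamma$, for $\iota<\pi/2$. The other terms are bounded independently of $\iota$ and $\gamma$. For small $\iota$ we get $\operatorname{tr}M_\gamma\le-3$ for all $\gamma\ge1$. Lemma~\ref{lem:floquet} applies with $\delta_0=\gamma_0=1$, which completes the proof. \qed

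\section{Proof of Lemma~\ref{lem:sensors}}\label{app:sensors}
i) Sum the squares of \eqref{I2} over consecutive intervals of length $4\tau$. This gives $\|\phi\|_2^2\le c(s^{-2}\|C_p\phi\|_2^2+\tau^6\|\dddot\phi\|_2^2)$.

ii) Let $h=\gamma^{-3/4}$, with $\gamma$ large. Where $\operatorname{dist}(t,Z)\ge h$, one has $\|\phi\|\le\|C_p\phi\|/(sh)$. For $t_0\in Z$, apply \eqref{I2} with $J=[t_0-2h,t_0+2h]$ and $J'=[t_0+h,t_0+2h]$. Summing gives
\[
\|\phi\|_2^2\le c\big((sh)^{-2}\|C_p\phi\|_2^2+h^6\|\dddot\phi\|_2^2\big)\le c(1+s^{-2})h^6\q(\phi).
\]

iii) Let $C_p(t_0)z=0$ with $z\ne0$, and test with $f((t-t_0)/h)z$ for a bump function $f$. This gives $\beta^6=O(h^{-6}+\gamma^6h^2)$. Take $h=\gamma^{-3/4}$.

iv) Let $f\neq0$ be smooth and supported in $(0,1)$, and let $\phi=f(t/N)(p-p_1)$, so that $C_p\phi=0$. On $[0,N]$ we have $\ddot p=O(1)$, $\dot p=O(N)$ and $p=O(N^2)$. Hence $\dddot\phi=f(t/N)\dot a_I+O(1/N)$. Both bounds follow from \eqref{beta} as $N\to\infty$. \qed

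\section{Proof of Theorem~\ref{thm:circle}}\label{app:circle}
The mean of $\Pi(u)$ is $\mathrm{diag}(\frac12,\frac12,1)$, and $a_I=-ge_3-d\,\Omega^2u(\Omega t)$. So the assumptions hold when $d\,\Omega^2$ is small. Use the time $\Omega t$ and the errors $\Delta_\Omega\tilde x$, $\theta$ and $\tb/\Omega$. Near zero, \eqref{error} and \eqref{CDRE} keep their form, with gains $\gamma/\Omega$, $k_1/\Omega$ and $k_2/\Omega^2$. In the new time,
\[
C_p=\Pi(u),\qquad R=[u,\ u_\perp,\ e_3],\qquad \sup\|a_I+ge_3\|+\sup\|\dot a_I\|=2d\,\Omega^2 .
\]
Take $f_3=e_3$. By Lemma~\ref{lem:floquet}, it suffices to show that $M_\gamma$ converges, as $\gamma\to\infty$, to a matrix with a negative eigenvalue. We may then take any small enough $a^*\le\varepsilon_0/4$.

Suppose that $C_p\phi=0$ and that $\phi$ and its first three derivatives are bounded on $(-\infty,t]$. Then $(\phi,\dot\phi,\ddot\phi)$ is the bounded response of the translational error equation to the input $\dddot\phi$, so
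\begin{equation}\label{invisible}
(\G\dddot\phi)(t)=\ddot\phi(t).
\end{equation}
The choice $\phi=-u$ gives $\G u_\perp=u$ for every $\gamma$. We claim that, for each $t$,
\begin{equation}\label{radial}
(\G u)(t)\to u(t)-2u_\perp(t)\qquad\text{as }\gamma\to\infty .
\end{equation}

\emph{An orthogonal decomposition.} For a scalar function $f$,
\[
(fu)^{(3)}=(\dddot f-3\dot f)u+(3\ddot f-f)u_\perp .
\]
Fix $t$, and let $r$ solve
\[
\dddot r=5\ddot r-5\dot r+r,\qquad (r,\dot r,\ddot r)(t)=(-2,-1,-1).
\]
The characteristic roots are $1$ and $2\pm\sqrt3$, so $r$ decays exponentially towards $-\infty$. Put $Y=\dddot r-3\dot r$ and $Z=3\ddot r-r$. The polynomial $(s^3-3s)^2-(3s^2-1)^2$ is divisible by $s^3-5s^2+5s-1$. Hence
\[
-\dddot Y+3\dot Y+3\ddot Z-Z=0 .
\]
At time $t$ we have $(r^{(3)},r^{(4)},r^{(5)})=(-2,-6,-21)$, so $(Y,\dot Y,\ddot Y)=(1,-3,-15)$ and $(Z,\dot Z)=(-1,-5)$. Let $f\in H^3(-\infty,t)$ have its derivatives of order zero to three in $L^1$. Integration by parts gives
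\begin{align*}
\int_{-\infty}^t(ru)^{(3)}\cdot(fu)^{(3)}
&=\big[Y\ddot f+(3Z-\dot Y)\dot f+(\ddot Y-3Y-3\dot Z)f\big](t)\\
&=\ddot f(t)-3f(t)=\int_{-\infty}^tu\cdot(fu)^{(3)} .
\end{align*}
Thus the bounded function $\varrho:=u-(ru)^{(3)}$ is orthogonal to every such $(fu)^{(3)}$. By \eqref{invisible}, the value of $\G((ru)^{(3)})$ at $t$ is $(\ddot r-r)u+2\dot ru_\perp=u-2u_\perp$. To prove \eqref{radial}, it remains to show that $(\G\varrho)(t)\to0$.

\emph{Passage to the limit.} Let $z'\in\R^3$, and take the solution \eqref{adjoint} associated with $\Sigma^\circ$ and $z=B_2z'$. Then $z'^\top(\G\varrho)(t)=\int_{-\infty}^t\lambda_3^\top\varrho$. Here $\beta(1)\le\beta\le1$, by Appendix~\ref{app:sharp}. Theorem~\ref{thm:linear}~i), \eqref{Edecay}, \eqref{dE} and \eqref{local} show that $\xi$, $\lambda_3$, $w$ and $\gamma^3C\xi$ are bounded in $L^2((-\infty,t),\ee^{\eta(t-\tau)}d\tau)$, uniformly in $\gamma$, for some $\eta>0$. Moreover,
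\[
\dot\xi_1=\xi_2+\gamma^{-2}w_1,\qquad \dot\xi_2=\xi_3+\gamma^{-1}w_2,\qquad \dot\xi_3=\bar v\lambda_3 .
\]
Every sequence $\gamma\to\infty$ thus has a subsequence along which $(\xi,\bar v\lambda_3)$ converges weakly in this weighted space to some $(\phi,\dot\phi,\ddot\phi,\dddot\phi)$ with $\Pi(u)\phi=0$. Then $\phi=fu$, where $f=u^\top\phi$ belongs to the class considered above. Along the subsequence,
\[
\bar v\int_{-\infty}^t\lambda_3^\top\varrho\to\int_{-\infty}^t(fu)^{(3)}\cdot\varrho=0 .
\]
This proves \eqref{radial}.

\emph{The limit matrix.} Since $[e_3]_\times R=[u_\perp,\ -u,\ 0]$, we obtain the pointwise and bounded convergence
\[
[e_3]_\times\G([e_3]_\times R)\to[u_\perp,\ -u_\perp-2u,\ 0]=R\,[e_2,\ -e_2-2e_1,\ 0].
\]
Furthermore $\dot R^\top=-[e_3]_\times R^\top$, and $\langle[e_3]_\times R^\top SR\rangle=h[e_3]_\times$ with $h=(1+\bar\rho)/2$. By \eqref{M},
\[
M_\gamma\to\begin{bmatrix}1-h&h&0\\0&1-2h&0\\0&0&1\end{bmatrix}.
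\]
The limit has the eigenvalue $1-2h=-\bar\rho<0$, which completes the proof. \qed

\end{document}
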